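\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\def\S{\mathfrak{S}}
\def\a{\alpha}
\def\b{\beta}
\def\des{\mathrm{des}}\def\asc{\mathrm{asc}}\def\exc{\mathrm{exc}}
\def\maj{\mathrm{maj}}\def\inv{\mathrm{inv}}\def\fix{\mathrm{fix}}
\def\ai{\mathrm{ai}}\def\lec{\mathrm{lec}}\def\cyc{\mathrm{cyc}}
\def\lma{\mathrm{lma}}\def\rma{\mathrm{rma}}
\def\lmi{\mathrm{lmi}}\def\rmi{\mathrm{rmi}}
\def\da{\mathrm{da}}\def\dd{\mathrm{dd}}
\def\M{\mathrm{M}}\def\V{\mathrm{V}}

\begin{document}

\title[Stirling refinements of the $q$-Eulerian polynomials]
{Stirling refinements of the Shareshian--Wachs $q$-Eulerian polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In 2007, Shareshian and Wachs found the generating function of permutations by
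excedances and major index. Recently, Dong, Lin and Pan asked for refinements of
such Euler--Mahonian distributions by a Stirling statistic. In this paper, we
refine the Shareshian--Wachs formula by each of the four record statistics. For
right-to-left minima the answer is an infinite product. For left-to-right maxima
it is a quotient of two explicit series in $q$-commuting variables, and for each
of the other two it is an explicit multiple sum. We deduce that
$(\rmi,\exc,\maj)$, $(\lma,\des,\ai+\des)$ and $(\lma,\lec,\inv)$ are
equidistributed. We also embed this distribution in a new $q$-analog of the
Stirling-Eulerian polynomials $A_n(x,y|\a,\b)$, which is $\gamma$-positive when
$\a=\b$. This unifies the $\gamma$-positivity theorems of Ji and of Shareshian
and Wachs.
\end{abstract}

\maketitle

\section{Introduction}

Shareshian and Wachs~\cite{SW1,SW2} computed the generating function of
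permutations by excedances and major index. Our purpose is to add a Stirling
statistic to their formula, and to connect the outcome with the
Stirling-Eulerian polynomials of Carlitz and Scoville~\cite{CS}. We begin by
fixing notation.

Let $\sigma=\sigma_1\cdots\sigma_n$ belong to the symmetric group $\S_n$. An
index $i<n$ is a \emph{descent} if $\sigma_i>\sigma_{i+1}$, and an \emph{ascent}
otherwise. An index $i$ is an \emph{excedance}, a \emph{fixed point} or a
\emph{drop} according as $\sigma_i>i$, $\sigma_i=i$ or $\sigma_i<i$. We write
$\des$, $\asc$, $\exc$, $\fix$ and $\inv$ for the numbers of descents, ascents,
excedances, fixed points and inversions, and $\maj$ for the sum of the descents.
The four \emph{record statistics} $\lma$, $\lmi$, $\rma$ and $\rmi$ count
left-to-right maxima, left-to-right minima, right-to-left maxima and
right-to-left minima. Like the number of cycles $\cyc$, they are Stirling
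statistics. Put $(a;q)_n=\prod_{i=0}^{n-1}(1-aq^i)$,
$[n]_q!=(q;q)_n/(1-q)^n$ and
\[
\exp_q(t)=\sum_{n\ge0}\frac{t^n}{[n]_q!},\qquad
\delta_tF=\frac{F(t)-F(qt)}{(1-q)t}.
\]
Infinite products are understood as formal power series in $q$ and $t$.

\begin{thm}[Shareshian and Wachs]\label{thm:SW}
We have
\[
\sum_{n\ge0}\sum_{\sigma\in\S_n}y^{\exc(\sigma)}q^{\maj(\sigma)}\frac{t^n}{[n]_q!}
=\frac{(1-yq)\exp_q(t)}{\exp_q(yqt)-yq\exp_q(t)}.
\]
\end{thm}

Shareshian and Wachs also tracked fixed points, and Foata and Han~\cite{FH}
added descents. Dong, Lin and Pan~\cite{DLP} proposed a systematic study of the
triples in
\[
\{\lmi,\rmi,\lma,\rma,\cyc\}\times\{\des,\exc,\M\}\times\{\inv,\maj,\ai\},
\]
where $\M$ and $\ai$ are defined below. The triple $(\cyc,\exc,\maj)$ is covered
by the results on cycle type in~\cite{SW2}. Records have been combined with
$(\des,\maj)$ in~\cite{But,Liu}, with descents and inverse descents
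in~\cite{Jin}, with $(\des,\inv)$ in~\cite{DLP} and with $(\exc,\inv)$
in~\cite{SZ}. We know of no earlier formula that combines a record statistic
with $(\exc,\maj)$. Our main result is such a formula.

\begin{thm}\label{main}
Let
\[
\phi(t)=\frac{(1-yq)\exp_q(yqt)}{\exp_q(yq^2t)-yq\exp_q(qt)}.
\]
Then
\begin{equation}\label{eq:main}
E(t):=\sum_{n\ge0}\sum_{\sigma\in\S_n}\a^{\rmi(\sigma)}y^{\exc(\sigma)}
q^{\maj(\sigma)}\frac{t^n}{[n]_q!}
=\prod_{k\ge0}\frac1{1-\a(1-q)tq^k\phi(tq^k)}.
\end{equation}
More generally,
\begin{multline}\label{eq:graded}
\sum_{n\ge0}\sum_{\sigma\in\S_n}\a^{\rmi(\sigma)}y^{\exc(\sigma)}
u^{\des(\sigma)}q^{\maj(\sigma)}\frac{t^n}{(u;q)_{n+1}}\\
=\sum_{r\ge0}u^r\prod_{k=0}^r\Biggl(1-\frac{\a(1-yq)tq^k}
{1-ytq^{k+1}-yq(1-tq^r)\frac{(ytq^{k+1};q)_{r-k}}{(tq^{k+1};q)_{r-k}}}\Biggr)^{-1}.
\end{multline}
\end{thm}

For example, the coefficient of $t^3/[3]_q!$ in~\eqref{eq:main} is
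$\a^3+\a^2y(2q+q^2)+\a(yq^3+y^2q^2)$. Formula~\eqref{eq:main} says that
$\delta_tE=\a\phi E$, so it has the shape of Gessel's $q$-compositional
formula~\cite{Ge}. Gessel's theorem does not apply, however. It concerns $\inv$,
and it needs a weight that is multiplicative when a permutation is cut at its
records. Cutting $4312$ after its right-to-left minima gives the patterns $321$
and $1$, and loses an excedance.

The other three record statistics are treated in Theorems~\ref{thm:lma}
and~\ref{thm:rma}, in each case together with $(\fix,\exc,\des,\maj)$.
Theorem~\ref{thm:lma} tracks $\lma$ and $\rmi$ simultaneously.

The pair $(\exc,\maj)$ has two well-known companions. An inversion
$\sigma_i>\sigma_j$, $i<j$, is \emph{admissible} if $j$ is an ascent or
$\sigma_k<\sigma_j$ for some $i<k<j$. Let $\ai(\sigma)$ be the number of
admissible inversions. A \emph{hook} is a word $w_1>w_2<w_3<\dots<w_m$ with
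$m\ge2$. Every permutation factors uniquely into a possibly empty increasing
word followed by hooks~\cite{Ge2}, and $\lec(\sigma)$ is the sum of the
inversion numbers of these hooks. The pair $(\exc,\maj)$ is equidistributed with
$(\des,\ai+\des)$ by~\cite[Theorem~4.1]{SW1}, and with $(\lec,\inv)$
by~\cite[Theorem~1.4]{FH}. Burstein~\cite{Bur} gave a bijection between the last
two pairs. We refine both equidistributions.

\begin{thm}\label{thm:equi}
The triples
\[
(\rmi,\exc,\maj),\qquad(\lma,\des,\ai+\des),\qquad(\lma,\lec,\inv)
\]
are equidistributed on $\S_n$. Moreover, $\exc(\sigma)$ and $\lec(\sigma^{-1})$
are equidistributed on the permutations $\sigma\in\S_n$ with any prescribed
descent set and any prescribed set of positions of right-to-left minima.
\end{thm}

We turn to the Stirling-Eulerian polynomials. With $\sigma_0=\sigma_{n+1}=0$, a
letter $\sigma_i$ is a \emph{peak} if it exceeds both neighbors, a \emph{valley}
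if it is smaller than both, a \emph{double ascent} if
$\sigma_{i-1}<\sigma_i<\sigma_{i+1}$, and a \emph{double descent} otherwise. Let
$\M$, $\V$, $\da$ and $\dd$ count these letters, so that $\M=\V+1$, and put
\[
\omega(\sigma)=u_1^{\V(\sigma)}u_2^{\M(\sigma)-1}u_3^{\da(\sigma)}u_4^{\dd(\sigma)}.
\]
Ji~\cite{Ji} found the generating function of
$P_n=\sum_{\sigma\in\S_n}\omega(\sigma)\a^{\lma(\sigma)-1}\b^{\rma(\sigma)-1}$.
At $(u_1,u_2,u_3,u_4)=(x,y,x,y)$ we have $\omega=x^{\asc}y^{\des}$, and $P_n$
becomes the Stirling-Eulerian polynomial $A_n(x,y|\a,\b)$. Ji showed that it is
$\gamma$-positive for $\a=\b$; see also~\cite{JL}. Dong, Lin and Pan~\cite{DLP}
extended Ji's formula by the weight $q^{\inv}$, but this weight destroys the
symmetry in $x$ and $y$. The following $q$-analog keeps it.

Write $\sigma=\sigma_L\,n\,\sigma_R$ and define, for $n\ge1$,
\[
Q_n=\sum_{\sigma\in\S_n}\omega(\sigma)\,\a^{\rmi(\sigma_L)}\b^{\lmi(\sigma_R)}
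q^{\ai(\sigma)}.
\]
Let $A_n(x,y|\a,\b;q)$ be its value at $(u_1,u_2,u_3,u_4)=(x,y,x,y)$. For $q=1$
we have $Q_n=P_n$. Indeed, reversing each of $\sigma_L$ and $\sigma_R$ and
replacing their letters $v$ by $n-v$ preserves $\omega$, and it carries
$(\lma-1,\rma-1)$ to $(\rmi(\sigma_L),\lmi(\sigma_R))$.

\begin{thm}\label{thm:Q}
Let $\xi+\eta=u_3+u_4$, $\xi\eta=u_1u_2$ and
\[
G(t)=\frac{\exp_q(\xi t)-\exp_q(\eta t)}{\xi\exp_q(\eta t)-\eta\exp_q(\xi t)}.
\]
Then
\begin{equation}\label{eq:Q}
\sum_{n\ge0}Q_{n+1}\frac{t^n}{[n]_q!}=\prod_{k\ge0}
\frac{1+(1-q)tq^{k+1}\b u_1u_2G(tq^{k+1})}
{1-(1-q)tq^k\bigl(\a u_3+\b u_4+\a u_1u_2G(tq^{k+1})\bigr)}.
\end{equation}
For $\b=1$ we also have
\begin{equation}\label{eq:lmaai}
Q_n|_{\b=1}=\sum_{\sigma\in\S_n}\omega(\sigma)\a^{\lma(\sigma)-1}q^{\ai(\sigma)}.
\end{equation}
\end{thm}

In particular, this settles the triples $(\lma,\des,\ai)$ and $(\lma,\M,\ai)$.
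Let $\Gamma_n$ be the set of $\sigma\in\S_n$ with $\dd(\sigma)=0$, and let
$\Gamma_{n,k}$ consist of those with $k$ descents.

\begin{thm}\label{thm:gamma}
For $n\ge1$,
\[
A_n(x,y|\a,\a;q)=\sum_{k=0}^{\lfloor(n-1)/2\rfloor}
\biggl(\sum_{\sigma\in\Gamma_{n,k}}\a^{\lma(\sigma)+\rma(\sigma)-2}
q^{\inv(\sigma)}\biggr)(xy)^k(x+y)^{n-1-2k}.
\]
\end{thm}

At $q=1$ this is the $\gamma$-positivity proved in~\cite{Ji,JL}. At $\a=1$ it is
the $\gamma$-expansion of the $q$-Eulerian polynomials, for which
see~\cite[Theorem~4.4]{SW3} and~\cite{LZ}.

Section~\ref{sec:2} encodes permutations one increasing block at a time and
proves Theorem~\ref{main}. Section~\ref{sec:3} applies the same encoding to the
other record statistics. Theorems~\ref{thm:Q} and~\ref{thm:gamma} are proved in
Section~\ref{sec:4}, and Theorem~\ref{thm:equi} in Section~\ref{sec:5}.

\section{Segmented permutations and proof of Theorem~\ref{main}}\label{sec:2}

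\subsection{Encoding segmented permutations}

A \emph{segmented permutation} is a permutation $\sigma$ cut into possibly empty
increasing factors, called \emph{blocks} and numbered $0,1,\dots,r$. Its weight
is $\a^{\rmi(\sigma)}\b^{\lma(\sigma)}y^{\exc(\sigma)}f^{\fix(\sigma)}$ times a
factor $z_s$ for each letter of block $s$. Let $Z(z_0,\dots,z_r)$ be the total
weight over all lengths, and let $Z_r(t)=Z(tq^r,\dots,tq,t)$.

Placing position $i$ in block $r-l_i$ identifies the segmentations of $\sigma$
with the sequences $r\ge l_1\ge\dots\ge l_n\ge0$ that decrease strictly at the
descents of $\sigma$. Summing over the successive differences gives the standard
identity
\begin{equation}\label{eq:spec}
\sum_{r\ge0}u^rZ_r(t)=\sum_{n\ge0}\sum_{\sigma\in\S_n}
\a^{\rmi(\sigma)}\b^{\lma(\sigma)}y^{\exc(\sigma)}f^{\fix(\sigma)}
u^{\des(\sigma)}q^{\maj(\sigma)}\frac{t^n}{(u;q)_{n+1}}.
\end{equation}
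The same holds with any other weight on $\sigma$.

We use the Motzkin path that underlies the bijections of Foata and
Zeilberger~\cite{FZ} and Biane~\cite{Bi}; see~\cite{SZ} for its relation to
records. Its height at time $i$ is the size of
$O_i=\{\sigma_j:j\le i<\sigma_j\}$. Step $i$ is up if $\sigma_i$ and
$\sigma^{-1}(i)$ both exceed $i$, down if both are less than $i$, and level
otherwise. Since $\sigma_i-i$ weakly increases along a block, each block
consists of a \emph{drop part}, then some fixed points, then an \emph{excedance
part}.

Consider an increasing factor $\sigma_{i+1}\cdots\sigma_{i+m}$ without drops,
and let $j=|O_i|$. List its $m$ letters together with the elements of $O_i$ in
increasing order, writing $\mathsf N$ for the former and $\mathsf O$ for the
latter. This gives a word $S$. The \emph{code} of the factor consists of $S$ and
the sequence of its $m$ steps, each up or level. More generally, any such word
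and step sequence form a code \emph{from $j$ to $k$}, where $k-j$ is the number
of up steps. A code is \emph{strict} unless $S$ begins with $\mathsf N$ and the
first step is level.

Step $i+1$ is level exactly when $i+1$ is one of the listed values, and it is
then the smallest of them. Hence the factor has no fixed point if and only if
its code is strict. Also, a letter of the factor is a left-to-right maximum of
$\sigma$ if and only if its $\mathsf N$ is \emph{final}, meaning that no
$\mathsf O$ follows it.

The rotation $\sigma^*_i=n+1-\sigma_{n+1-i}$ reverses the path, exchanges drops
with excedances, and exchanges $\rmi$ with $\lma$. We define the code of a drop
part to be that of the corresponding excedance part of $\sigma^*$.

\begin{lem}\label{lem:code}
Record for each block the code of its drop part, its number of fixed points, and
the code of its excedance part. This is a bijection from segmented permutations
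onto the sequences of such data in which all codes are strict and the heights
fit together into a path from $0$ to $0$.
\end{lem}

\begin{proof}
Such a sequence tells us which positions are to be drops, fixed points and
excedances. It also determines the values taken at excedances: they are the
indices of the down steps and of the level steps in excedance parts. Likewise,
the values taken at drops are the indices of the up steps and of the level steps
in drop parts. These two sets and the fixed points partition $\{1,\dots,n\}$.

The excedances are now forced. Move from left to right, keeping a queue of
positions that await a value. On entering an excedance part, merge its
positions, in increasing order, into the queue as prescribed by $S$. On reaching
an excedance value $v$, give it to the position at the front of the queue and
remove that position. Outside excedance parts the length of the queue equals the
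height of the path. So the queue is nonempty whenever it is needed, and empty at
the end.

We check that the position receiving $v$ is less than $v$. This is clear if $v$
lies in a drop part. Otherwise let $v=i+l$ be the $e$-th level step of an
excedance part starting at $i+1$. It is given to the $e$-th letter of $S$. If
that letter is $\mathsf O$, its position is at most $i$. If it is the $d$-th
$\mathsf N$, its position is $i+d$, where $d\le e\le l$, and strictness excludes
$d=e=l$.

Thus the prescribed positions are excedances. Their values increase along the
queue, so the excedance parts are increasing and have the prescribed words $S$.
The drops are recovered independently, by rotation. Finally, the junctions
between the three parts of a block are automatically ascents.
\end{proof}

Give a code with $m$ steps the weight $a^m$, times $\b$ for each final
$\mathsf N$. Let $W_{j,k}(a,\b)$ be the total weight of all codes from $j$ to
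$k$, strict or not. It vanishes for $k<j$ and is divisible by $a^{k-j}$
otherwise. The letters $\mathsf O$ cut $S$ into $j+1$ strings of $\mathsf N$'s,
so
\begin{equation}\label{eq:W}
\sum_kW_{j,k}(a,\b)X^k=\frac1{1-\b a(1+X)}\Bigl(\frac X{1-a(1+X)}\Bigr)^j.
\end{equation}
Deleting the first letter and the first step of a non-strict code leaves an
arbitrary code. The strict codes therefore have total weight $(1-a)W_{j,k}$ if
$j>0$, and $(1-\b a)W_{0,k}$ if $j=0$.

An excedance is never a right-to-left minimum, and a drop is never a
left-to-right maximum. A fixed point is both if it lies at height $0$, and
neither otherwise. By Lemma~\ref{lem:code}, $Z(z_0,\dots,z_r)$ is the $(0,0)$
entry of $T(z_0)\cdots T(z_r)$, where
\begin{gather*}
T(z)=W(z,\a)^{\mathsf T}\,\mathrm{diag}(\Lambda_0,\Lambda,\Lambda,\dots)\,W(yz,\b),\\
\Lambda_0=\frac{(1-\a z)(1-\b yz)}{1-\a\b fz},\qquad
\Lambda=\frac{(1-z)(1-yz)}{1-fz}.
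\end{gather*}

\subsection{Proof of Theorem~\ref{main}}

The matrix $T(z)$ acts simply on geometric sequences. For a power series $g$ in
the $z_s$ with constant term $1$, let $\langle g|$ denote the row vector
$(1,w,w^2,\dots)$, where $w=1/g-1$. In particular, $\langle1|=(1,0,0,\dots)$.

\begin{lem}\label{lem:T}
Put $\hat g=\frac{1-yz}{1-z}(g-z)$ and $\bar g=1-\b yz$. If $\b=f=1$, then
\begin{equation}\label{eq:T1}
\langle g|T(z)=\frac g{g-\a z}\langle\hat g|.
\end{equation}
For general $\b$ and $f$, provided that $\hat g\ne\bar g$,
\begin{equation}\label{eq:T2}
\langle g|T(z)=\frac g{g-\a z}\biggl(\frac{(1-g)(1-yz)}{(1-fz)(\bar g-\hat g)}
\bigl(\langle\hat g|-\langle\bar g|\bigr)
+\frac{1-\a z}{1-\a\b fz}\langle\bar g|\biggr).
\end{equation}
\end{lem}

\begin{proof}
Let $a=yz$ and $w'=w/(1-z(1+w))$, so that $g':=1/(1+w')=(g-z)/(1-z)$.
By~\eqref{eq:W},
\[
\langle g|W(z,\a)^{\mathsf T}=\frac g{g-\a z}\langle g'|.
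\]
Again by~\eqref{eq:W}, the entries of $\langle g'|W(a,\b)$ have generating
function
\begin{equation}\label{eq:two}
\frac{1-a(1+X)}{\bigl(1-\b a(1+X)\bigr)\bigl(1-a(1+X)-w'X\bigr)}.
\end{equation}
The reciprocals of its poles are $\b a/(1-\b a)=1/\bar g-1$ and
$(a+w')/(1-a)=1/\hat g-1$.

If $\b=f=1$, the first pole cancels and
$\langle g'|W(a,1)=\langle\hat g|/(1-a)$. Since $\Lambda_0=\Lambda=1-a$ in this
case, \eqref{eq:T1} follows.

In general, the partial fraction expansion of~\eqref{eq:two} gives
\begin{gather*}
\langle g'|W(a,\b)=A\bigl(\langle\hat g|-\langle\bar g|\bigr)
+\frac{\langle\bar g|}{1-\b a},\\
A=\frac{w'}{a+w'-\b a(1+w')}=\frac{1-g}{(1-z)(\bar g-\hat g)}.
\end{gather*}
The diagonal matrix sends $\langle g'|$ to
$\Lambda\langle g'|+(\Lambda_0-\Lambda)\langle1|$, and
$\langle1|W(a,\b)=\langle\bar g|/(1-\b a)$. Adding the two contributions
gives~\eqref{eq:T2}.
\end{proof}

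Define $g_{-1}=1$ and
\begin{equation}\label{eq:g}
g_0=1-\b yz_0,\qquad g_s=\frac{1-yz_s}{1-z_s}(g_{s-1}-z_s)\quad(s\ge1).
\end{equation}
If $z_{s-1}=qz_s$ for all $s\ge1$, then for $s\ge0$
\begin{equation}\label{eq:gsol}
(1-yq)g_s=1-yz_s-y\bigl(q+(\b-\b yq-1)z_0\bigr)\prod_{l=1}^s\frac{1-yz_l}{1-z_l}.
\end{equation}
This follows by induction, because $1-yz_{s-1}-(1-yq)z_s=1-z_s$.

\begin{proof}[{\bf Proof of Theorem~\ref{main}}]
Take $\b=f=1$, so that the recursion in~\eqref{eq:g} also holds for $s=0$.
Iterating~\eqref{eq:T1} from $\langle1|$ gives
\begin{equation}\label{eq:prod}
Z(z_0,\dots,z_r)=\prod_{s=0}^r\frac1{1-\a z_s/g_{s-1}}.
\end{equation}
Put $z_s=tq^{r-s}$ and $k=r-s$. By~\eqref{eq:gsol} for $s\ge1$, and directly for
$s=0$,
\[
(1-yq)g_{s-1}=1-ytq^{k+1}-yq(1-tq^r)\frac{(ytq^{k+1};q)_{r-k}}{(tq^{k+1};q)_{r-k}}.
\]
Together with~\eqref{eq:spec}, this proves~\eqref{eq:graded}.

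Now replace $t$ by $(1-q)t$ and let $r\to\infty$. The sequences $(l_i)$ attached
to $\sigma$ then contribute $q^{\maj(\sigma)}/(q;q)_n$, so $Z_r((1-q)t)$ tends
to $E(t)$. Since $\exp_q(t)=1/((1-q)t;q)_\infty$, for fixed $k$ the right-hand
side of the last display tends to
\[
\frac{\exp_q(ytq^{k+2})-yq\exp_q(tq^{k+1})}{\exp_q(ytq^{k+1})}
=\frac{1-yq}{\phi(tq^k)}.
\]
The factor indexed by $k$ is congruent to $1$ modulo $q^k$ for every $r$. We may
therefore pass to the limit factor by factor, which gives~\eqref{eq:main}.
\end{proof}

For $\a=1$ the product~\eqref{eq:prod} telescopes to
$g_r^{-1}\prod_s(1-yz_s)/(1-z_s)$. Taking the same limit recovers
Theorem~\ref{thm:SW}, which we have not used.

\section{The other three record statistics}\label{sec:3}

\subsection{Left-to-right maxima}

Let $\a$, $\b$ and $f$ be indeterminates. With $g_s$ as in~\eqref{eq:g}, put
$N_0=1$, $K_0=1-\a\b fz_0$ and, for $s\ge1$,
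\begin{align*}
N_s&=\prod_{i=1}^s\frac{g_{i-1}(1-g_{i-1})(1-yz_i)}
{(g_{i-1}-\a z_i)(1-fz_i)(1-\b yz_i-g_i)},\\
K_s&=(1-\a\b fz_s)N_s-\frac{g_{s-1}(1-\a z_s)}{g_{s-1}-\a z_s}N_{s-1}.
\end{align*}
Let $N_s(t)$ and $K_s(t)$ be their values at $z_i=tq^{s-i}$, where the $g_i$ are
given by~\eqref{eq:gsol}. The linear part of $1-\b yz_i-g_i$ is
$y(\b z_0+z_1+\dots+z_i-\b z_i)$, so no denominator vanishes identically, even
after this substitution. By~\eqref{eq:spec}, the next theorem gives the joint
distribution of $(\rmi,\lma,\fix,\exc,\des,\maj)$.

\begin{thm}\label{thm:lma}
Let $U$ satisfy $tU=qUt$ and commute with the other parameters. Then
\[
\sum_{r\ge0}U^rZ_r(t)=\Bigl(\sum_{r\ge0}U^rK_r(t)\Bigr)^{-1}\sum_{r\ge0}U^rN_r(t).
\]
\end{thm}

\begin{proof}
Fix $r$ and write $Z^{(s)}=Z(z_s,\dots,z_r)$. Let $Y_s(g)$ be entry $0$ of
$\langle g|T(z_{s+1})\cdots T(z_r)$, so that $Y_r(g)=1$. Taking $g=1$
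in~\eqref{eq:T2} shows that
\[
Y_s(1-\b yz_s)=(1-\a\b fz_s)Z^{(s)}.
\]
In particular, $Y_0(g_0)=K_0Z^{(0)}$. Taking $g=g_{s-1}$ and $z=z_s$
in~\eqref{eq:T2}, and multiplying by $N_{s-1}$, now gives
\[
N_{s-1}Y_{s-1}(g_{s-1})=N_sY_s(g_s)-K_sZ^{(s)}\qquad(1\le s\le r).
\]
Summing over $s$ yields $\sum_{s=0}^rK_sZ^{(s)}=N_r$. At $z_i=tq^{r-i}$ this
reads
\[
\sum_{s=0}^rK_s(tq^{r-s})Z_{r-s}(t)=N_r(t).
\]
The theorem follows because $K_s(t)U^{r-s}=U^{r-s}K_s(tq^{r-s})$.
\end{proof}

For the pair $(\lma,\rmi)$ alone, an expression by a quotient of hypergeometric
series is due to Dumont and Kreweras~\cite{DK}.

\subsection{Right-to-left maxima and left-to-right minima}

In this subsection $\a=\b=1$. Let $Z^{\rma}(z_0,\dots,z_r;y,f)$ be the total
weight of segmented permutations with the extra factor $\rho^{\rma(\sigma)}$,
and define $Z^{\lmi}$ similarly. Put $C_{-1}=1$ and, for $0\le i\le s$,
\[
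C_s=\frac1{g_s}\prod_{l=0}^s\frac{1-yz_l}{1-fz_l},\qquad
c_{i,s}=\frac{yz_i}{g_s}\prod_{l=i+1}^s\frac{1-yz_l}{1-z_l}.
\]
Define polynomials $R_k$ by
\[
\sum_{k\ge0}R_k(b_1,\dots,b_l)X^k
=\prod_{i=1}^l\Bigl(1+\frac{\rho b_iX}{1-(b_1+\dots+b_i)X}\Bigr).
\]
Thus $R_k$ counts words of length $k$, with weight $b_i$ for each letter $i$ and
$\rho$ for each strict right-to-left maximum. We write $\chi(h>0)$ for $1$ if
$h>0$ and $0$ otherwise.

\begin{thm}\label{thm:rma}
We have
\[
Z^{\rma}(z_0,\dots,z_r;y,f)=1+\sum_{s=0}^r\sum_{k\ge0}
R_k(z_{s+1},\dots,z_r)\,(C_sI_{s,k}+C_{s-1}J_{s,k}),
\]
where
\begin{align*}
I_{s,k}&=R_k(c_{0,s},\dots,c_{s,s})-(1-\rho fz_s)R_k(c_{0,s},\dots,c_{s-1,s}),\\
J_{s,k}&=\sum_{0\le h<m}\frac{z_s^m}{g_{s-1}^{m-h-1}}
\Bigl(\tbinom{k+m-1}{m}+\rho\,\chi(h>0)\tbinom{k+m-1}{m-1}\Bigr)
R_{k+h}(c_{0,s-1},\dots,c_{s-1,s-1}).
\end{align*}
Moreover, $Z^{\lmi}(z_0,\dots,z_r;y,f)=Z^{\rma}(yz_r,\dots,yz_0;1/y,f/y)$.
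\end{thm}

As in~\eqref{eq:spec}, setting $z_i=tq^{r-i}$ gives the joint distribution with
$(\fix,\exc,\des,\maj)$. For the proof, define the \emph{label word} of the
queue in Lemma~\ref{lem:code} to be the list of the block numbers of its
positions, from front to back.

\begin{lem}\label{lem:label}
The data for blocks $0,\dots,s$ that start at height $0$ and produce the label
word $i_1\cdots i_k$ have total weight $C_sc_{i_1,s}\cdots c_{i_k,s}$.
\end{lem}

\begin{proof}
We use induction, starting from $s=-1$. Write $z=z_s$ and $a=yz$.
By~\eqref{eq:g} we have $1-g_s=a+\frac{1-a}{1-z}(1-g_{s-1})$, and hence
$\sum_ic_{i,s}=1/g_s-1$ for every $s$.

The drop part of block $s$ removes some number $e$ of letters from the front of
the word. Together with the fixed points, it multiplies the weight of a
surviving word of length $k$ by
\[
\frac{1-z}{1-fz}\sum_{e\ge0}W_{k,k+e}(z,1)\Bigl(\frac1{g_{s-1}}-1\Bigr)^e
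=\frac{1-z}{1-fz}\Bigl(1-\frac z{g_{s-1}}\Bigr)^{-k-1}.
\]
This changes $C_{s-1}$ into $C_s$, and $c_{i,s-1}$ into $c_{i,s}$ for $i<s$.

Let $w'=\sum_{i<s}c_{i,s}=(1-a)/g_s-1$, and fix a word with $m$ letters $s$.
Suppose that the excedance part produces this word after removing $o$ old and
$e$ new letters. There are
$\binom{o+e}e\binom{m+e}{o+e}=\binom{m+e}e\binom mo$ such codes, strict or not.
As before, a factor $1-a$ restricts the sum to strict codes. So the excedance
part contributes
\[
(1-a)\sum_{o,e\ge0}\binom{m+e}e\binom mo(w')^oa^{m+e}
=\Bigl(\frac{a(1+w')}{1-a}\Bigr)^m=c_{s,s}^m.\qedhere
\]
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:rma}}]
A letter is a right-to-left maximum if and only if all larger letters lie in
earlier blocks. For nonempty $\sigma$, let $p$ be the last step that is not
down. Suppose that it lies in block $s$ and that the later blocks have $k$
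letters in all. Their codes amount to an arbitrary word of length $k$ on
$s+1,\dots,r$, which lists the blocks of these letters by increasing value. They
contribute $R_k(z_{s+1},\dots,z_r)$.

We have $O_p=\{p+1,\dots,n\}$. The right-to-left maxima among these values
correspond to the strict right-to-left maxima of the label word at time $p$.
There are three cases.

If $p$ is an excedance, it ends block $s$, and every right-to-left maximum in
blocks $0,\dots,s$ lies in $O_p$. This case occurs exactly when the label word
after block $s$ contains $s$. By Lemma~\ref{lem:label} it contributes
\[
C_s\bigl(R_k(c_{0,s},\dots,c_{s,s})-R_k(c_{0,s},\dots,c_{s-1,s})\bigr).
\]

If $p$ is a fixed point, it ends block $s$ and is the only right-to-left maximum
in blocks $0,\dots,s$ outside $O_p$. This case contributes
$\rho fz_sC_sR_k(c_{0,s},\dots,c_{s-1,s})$. The first two cases add up to
$C_sI_{s,k}$.

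If $p$ is a drop, block $s$ consists of $m$ drops, of which $h$ follow $p$, for
some $0\le h<m$. Each of its first $m-h-1$ steps is level or removes an
arbitrary letter from the label word, and so contributes
$1+\sum_ic_{i,s-1}=1/g_{s-1}$. The word at time $p$ has length $k+h$. The value
$p$ occurs after position $p$, so the right-to-left maxima in blocks before $s$
lie in $O_p$. The last letter of block $s$ is a right-to-left maximum exactly
when the word $S$ of its rotated code begins with $\mathsf N$, which strictness
allows only for $h>0$. Counting the words $S$ by their first letter gives the
contribution $C_{s-1}J_{s,k}$.

Finally, rotation reverses the order of the blocks and carries $(\lmi,\exc,\fix)$
to $(\rma,n-\exc-\fix,\fix)$. This proves the last assertion.
\end{proof}

\section{Admissible inversions and $\gamma$-positivity}\label{sec:4}

Throughout this section $p=u_1u_2$. For words $\lambda$ and $\mu$, let
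$\inv(\lambda,\mu)$ count the pairs formed by a letter of $\lambda$ and a
smaller letter of $\mu$. The sum of $q^{\inv(\lambda,\mu)}$ over all ways to
share $i+j$ letters between two given patterns of lengths $i$ and $j$ is
$[i+j]_q!/([i]_q![j]_q!)$. This is how products of $q$-exponential generating
functions arise below.

Cut a permutation of length at least $2$ at its least letter, as
$\sigma=\lambda\,1\,\mu$. The definitions give
\begin{equation}\label{eq:rec}
\begin{array}{lll}
\lambda\text{ empty:}&\omega(\sigma)=u_3\omega(\mu),&\ai(\sigma)=\ai(\mu);\\
\mu\text{ empty:}&\omega(\sigma)=u_4\omega(\lambda),&\ai(\sigma)=\ai(\lambda);\\
\text{otherwise:}&\omega(\sigma)=p\,\omega(\lambda)\omega(\mu),&
\ai(\sigma)=\ai(\lambda)+\ai(\mu)+|\lambda|+\inv(\lambda,\mu).
\end{array}
\end{equation}

\begin{proof}[{\bf Proof of~\eqref{eq:Q}}]
By~\eqref{eq:rec}, the series
$\sum_{n\ge1}\sum_{\sigma\in\S_n}\omega(\sigma)q^{\ai(\sigma)}t^n/[n]_q!$ is the
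unique solution of
\begin{equation}\label{eq:ric}
\delta_tF=1+(u_3+u_4)F(t)+pF(t)F(qt),\qquad F(0)=0.
\end{equation}
Let $N$ and $D$ be the numerator and denominator of $G$. Then
$\delta_tN=D+(\xi+\eta)N$ and $\delta_tD=-\xi\eta N$. Since
$\delta_tN=D(t)\delta_tG+G(qt)\delta_tD$, the solution of~\eqref{eq:ric} is $G$.

Let $Q(t)$ be the left-hand side of~\eqref{eq:Q}, and apply~\eqref{eq:rec}
again. If the largest letter lies in $\mu$, then $\sigma_L=\lambda1\mu_L$ and
$\sigma_R=\mu_R$, so the letter $1$ contributes a factor $\a$. If it lies in
$\lambda$, then $\sigma_L=\lambda_L$ and $\sigma_R=\lambda_R1\mu$. In that case
$1$ contributes $\b$, and the largest letter adds $|\mu|$ to
$\inv(\lambda,\mu)$. Hence
\[
\delta_tQ=(\a u_3+\b u_4)Q(t)+\a pG(qt)Q(t)+q\b pG(qt)Q(qt).
\]
Equivalently,
\begin{equation}\label{eq:ratio}
\frac{Q(t)}{Q(qt)}=\frac{1+(1-q)qt\b pG(qt)}
{1-(1-q)t\bigl(\a u_3+\b u_4+\a pG(qt)\bigr)}.
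\end{equation}
Since $Q(0)=1$, iteration gives~\eqref{eq:Q}.
\end{proof}

Let $\ell(\sigma)$ be the number of left-to-right maxima of $\sigma$ that are
double ascents. The proof of the next lemma follows the decomposition used
in~\cite{DLP}.

\begin{lem}\label{lem:gamma}
For $n\ge1$,
\[
Q_n=\sum_{\sigma\in\Gamma_n}(\a u_3+\b u_4)^{\ell(\sigma)}
(u_3+u_4)^{\da(\sigma)-\ell(\sigma)}p^{\V(\sigma)}
\a^{\lma(\sigma)-1-\ell(\sigma)}\b^{\rma(\sigma)-1}q^{\inv(\sigma)}.
\]
\end{lem}

\begin{proof}
We compute the generating function of the right-hand side, charging $p$ to each
peak other than the largest letter. We need three classes of words without
double descents, distinguished by their boundary values. In each class we cut a
nonempty word at its largest letter $v$, as $\lambda v\mu$. The letter $v$
creates $|\mu|$ inversions.

First take nonempty words with boundary values $(\infty,\infty)$. Apart from the
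one-letter word, $\lambda$ must be nonempty. The letter $v$ is a double ascent
if $\mu$ is empty, and a peak otherwise. So the generating function
satisfies~\eqref{eq:ric} and equals $G$.

The factors $\sigma_L$ have boundary values $(0,\infty)$. Here $v$ is a
left-to-right maximum, and it is a double ascent or a peak according as $\mu$ is
empty or not. Their generating function $L$ satisfies
\[
\delta_tL=\bigl(\a u_3+\b u_4+\a pG(qt)\bigr)L(t),\qquad L(0)=1.
\]

The factors $\sigma_R$ have boundary values $(\infty,0)$. Here $\lambda$ must be
nonempty, and $v$ is a peak and a right-to-left maximum. Their generating
function $H$ satisfies
\[
\delta_tH=\b pG(t)H(qt),\qquad H(0)=1.
\]

The sum over $\Gamma_{n+1}$ is the coefficient of $t^n/[n]_q!$ in $L(t)H(qt)$.
By the last two equations, this product satisfies~\eqref{eq:ratio}. It therefore
equals $Q(t)$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:gamma}}]
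Set $\b=\a$ and $(u_1,u_2,u_3,u_4)=(x,y,x,y)$ in Lemma~\ref{lem:gamma}. Each
$\sigma\in\Gamma_{n,k}$ has $k$ valleys and $n-1-2k$ double ascents.
\end{proof}

\begin{proof}[{\bf Proof of~\eqref{eq:lmaai}}]
We use a variant of the Foata--Strehl action~\cite{FS}, as Lin and
Zeng~\cite{LZ} did for admissible inversions. Let $v$ be a double ascent or a
double descent. It lies at one end of the longest factor that contains $v$ and
no smaller letter. Move it to the other end. In the recursive
decomposition~\eqref{eq:rec}, this only exchanges the empty and nonempty sides
of $v$. These moves are therefore commuting involutions that preserve $\ai$ and
the types of all other letters. Each orbit has exactly one member in $\Gamma_n$,
and $\ai=\inv$ on $\Gamma_n$ by~\eqref{eq:rec}.

Moving $v$ does not affect whether another letter $v'$ is a left-to-right
maximum. If $v'>v$, the subword of letters at least $v'$ is unchanged. If
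$v'<v$, the set of letters to the left of $v'$ is unchanged. Also, a double
descent is never a left-to-right maximum. So in the sum of
$\omega\,\a^{\lma-1}q^{\ai}$ over the orbit of $\sigma\in\Gamma_n$, a double
ascent of $\sigma$ contributes $\a u_3+u_4$ if it is a left-to-right maximum,
and $u_3+u_4$ otherwise. The orbit sum is thus the term of $\sigma$ in
Lemma~\ref{lem:gamma} with $\b=1$. This completes the proof of
Theorem~\ref{thm:Q}.
\end{proof}

\section{Proof of Theorem~\ref{thm:equi}}\label{sec:5}

\subsection{Admissible inversions}

In Theorem~\ref{thm:Q} take $\b=u_1=u_3=\xi=1$ and $u_2=u_4=\eta=yq$. Then
$\omega=(yq)^{\des}$. By~\eqref{eq:lmaai}, $\a Q_n$ enumerates $\S_n$ by
$(\lma,\des,\ai+\des)$. Since $\delta_tE=\a\phi E$, it suffices to prove that
$\phi E=Q$.

Put $z=(1-q)t$ and $D(t)=\exp_q(\eta t)-\eta\exp_q(t)$, so that
$\phi(t)=(1-\eta)\exp_q(\eta t)/D(qt)$. We have
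\begin{gather*}
\exp_q(\eta qt)=(1-z\eta)\exp_q(\eta t),\qquad D(qt)=\bigl(1+z\eta G(t)\bigr)D(t),\\
1+\eta G(t)=(1-\eta)\exp_q(\eta t)/D(t).
\end{gather*}
It follows that
\[
(1-z\eta)\phi(t)=1+\eta G(qt)\qquad\text{and}\qquad
\frac{\phi(t)}{\phi(qt)}=\frac{1+qz\eta G(qt)}{1-z\eta}.
\]
By~\eqref{eq:main}, $E(t)/E(qt)=1/(1-\a z\phi(t))$. Therefore
\[
\frac{\phi(t)E(t)}{\phi(qt)E(qt)}
=\frac{1+qz\eta G(qt)}{1-z\bigl(\a+\eta+\a\eta G(qt)\bigr)},
\]
which agrees with~\eqref{eq:ratio}. Both $\phi E$ and $Q$ have constant term
$1$, so they are equal. Hence the first two triples are equidistributed.

\subsection{Hook factorizations}

We use two results of Foata and Han~\cite[Theorems~1.3 and~1.4]{FH}:
\begin{itemize}
\item[(a)] $\exc(\sigma)$ and $\lec(\sigma^{-1})$ are equidistributed on the
permutations with a given descent set;
\item[(b)] $(\exc,\maj)$ and $(\lec,\inv)$ are equidistributed on $\S_n$.
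\end{itemize}

Suppose that $\pi=\lambda\mu$, where $\mu$ begins with the largest letter $v$ of
$\pi$. In the hook factorization of $\mu$, the increasing prefix is empty or
equal to $v$. In the latter case $v$ can be appended to the last factor of
$\lambda$ without changing its type or its inversion number. By uniqueness of
the factorization,
\begin{equation}\label{eq:add}
\lec(\pi)=\lec(\lambda)+\lec(\mu).
\end{equation}

Let $\tilde E$ be defined like $E$, with $(\lma,\lec,\inv)$ in place of
$(\rmi,\exc,\maj)$. Cutting before the largest letter and using~\eqref{eq:add},
as in~\cite{Ge}, gives $\delta_t\tilde E=\a\psi\tilde E$ for a series $\psi$
independent of $\a$. By~(b), $\tilde E=E$ at $\a=1$. Hence $\psi=\phi$, and
$\tilde E=E$ for all $\a$.

For the last assertion, take $\b=f=1$ and give each right-to-left minimum in
block $s$ its own weight $\a_s$. This only replaces $\a$ by $\a_s$ in $T(z_s)$,
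so
\[
Z=\prod_{s=0}^r(1-\a_sz_s/g_{s-1})^{-1}.
\]
Let $\tilde Z$ be the same enumerator with $\lec(\sigma^{-1})$ in place of
$\exc(\sigma)$.

Encode a segmented permutation by the word $w$ on $\{0,\dots,r\}$ in which $w_v$
is the block containing the value $v$. Then $\sigma^{-1}$ is the standardization
of $w$, with equal letters numbered from left to right. The right-to-left minima
of $\sigma$ correspond to the weak left-to-right maxima of $w$. Cutting before
these maxima writes $w$ uniquely as a product of factors $sw'$, where $s$ weakly
increases and $w'$ is any word in letters less than $s$. By~\eqref{eq:add},
\[
\tilde Z=\prod_{s=0}^r(1-\a_sB_s)^{-1},
\]
where $B_s$ depends only on $y$ and $z_0,\dots,z_s$. By~(a), $\tilde Z=Z$ for
every $r$ when all $\a_s=1$. Thus $B_s=z_s/g_{s-1}$, and $\tilde Z=Z$ in
general.

The right-to-left minima in a block form a prefix of that block. A monomial in
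the $z_s$ and $\a_s$ therefore prescribes their positions, together with a set
containing the descent set. Comparing coefficients and applying
inclusion--exclusion to the descent set completes the proof.\qed

\section{Concluding remarks}

Together with the cycle type results of~\cite{SW2}, Theorems~\ref{main},
\ref{thm:lma} and~\ref{thm:rma} cover all five triples in the problem
of~\cite{DLP} that contain $(\exc,\maj)$. Other triples are not settled here. In
particular, we have no closed formula for $(\rma,\des,\ai)$.

Our proof of Theorem~\ref{thm:equi} uses generating functions, and a direct
bijection would be of interest. Foata and Han~\cite{FH} match $\fix$ with the
length of the increasing prefix in the hook factorization, but this cannot be
done while also matching $\rmi$ with $\lma$. In $\S_4$ there are three
derangements with $\rmi=1$, whereas four permutations with empty prefix have
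$\lma=1$. It would also be interesting to find a natural statistic that plays
the role of $\b$ in $A_n(x,y|\a,\b;q)$ alongside $(\rmi,\exc,\maj)$.

\begin{thebibliography}{99}

\bibitem{Bi} P. Biane, Permutations suivant le type d'exc\'edance et le nombre
d'inversions et interpr\'etation combinatoire d'une fraction continue de Heine,
European J. Combin. 14 (1993), 277--284.

\bibitem{Bur} A. Burstein, On the distribution of some Euler-Mahonian
statistics, arXiv:1402.3619.

\bibitem{But} F. Butler, Stirling-Euler-Mahonian triples of permutation
statistics, arXiv:2305.11273.

\bibitem{CS} L. Carlitz and R. Scoville, Generalized Eulerian numbers:
combinatorial applications, J. Reine Angew. Math. 265 (1974), 110--137.

\bibitem{DLP} Y. Dong, Z. Lin and Q. Pan, A $q$-analog of the Stirling-Eulerian
polynomials, arXiv:2404.09777.

\bibitem{DK} D. Dumont and G. Kreweras, Sur le d\'eveloppement d'une fraction
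continue li\'ee \`a la s\'erie hyperg\'eom\'etrique et son interpr\'etation en
termes de records et anti-records dans les permutations, European J. Combin. 9
(1988), 27--32.

\bibitem{FH} D. Foata and G.-N. Han, Fix-Mahonian calculus III; a quadruple
distribution, Monatsh. Math. 154 (2008), 177--197.

\bibitem{FS} D. Foata and V. Strehl, Rearrangements of the symmetric group and
enumerative properties of the tangent and secant numbers, Math. Z. 137 (1974),
257--264.

\bibitem{FZ} D. Foata and D. Zeilberger, Denert's permutation statistic is
indeed Euler-Mahonian, Stud. Appl. Math. 83 (1990), 31--59.

\bibitem{Ge} I. M. Gessel, A $q$-analog of the exponential formula, Discrete
Math. 40 (1982), 69--80.

\bibitem{Ge2} I. M. Gessel, A coloring problem, Amer. Math. Monthly 98 (1991),
530--533.

\bibitem{Ji} K. Q. Ji, The $(\alpha,\beta)$-Eulerian polynomials and
descent-Stirling statistics on permutations, preprint, 2023.

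\bibitem{JL} K. Q. Ji and Z. Lin, The binomial-Stirling-Eulerian polynomials,
arXiv:2310.04969.

\bibitem{Jin} E. Y. Jin, Symmetric generating functions and Euler-Stirling
statistics on permutations, arXiv:2210.08789.

\bibitem{LZ} Z. Lin and J. Zeng, The $\gamma$-positivity of basic Eulerian
polynomials via group actions, J. Combin. Theory Ser. A 135 (2015), 112--129.

\bibitem{Liu} S.-H. Liu, Mahonian statistics on words with fixed weak
right-to-left minima and on permutations with a fixed descent set,
arXiv:2604.18979.

\bibitem{SW1} J. Shareshian and M. L. Wachs, $q$-Eulerian polynomials: excedance
number and major index, Electron. Res. Announc. Amer. Math. Soc. 13 (2007),
33--45.

\bibitem{SW2} J. Shareshian and M. L. Wachs, Eulerian quasisymmetric functions,
Adv. Math. 225 (2010), 2921--2966.

\bibitem{SW3} J. Shareshian and M. L. Wachs, Gamma-positivity of variations of
Eulerian polynomials, arXiv:1702.06666.

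\bibitem{SZ} A. D. Sokal and J. Zeng, Some multivariate master polynomials for
permutations, set partitions, and perfect matchings, and their continued
fractions, Adv. in Appl. Math. 138 (2022), 102341.

\end{thebibliography}

\end{document}
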